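# Phase-noise limit of entanglement-enabled learning of a bosonic random displacement channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-mode squeezing and Bell measurements can learn the characteristic function of an $n$-mode random displacement channel from a number of samples that does not grow with $n$. We determine how much of this survives when every probe mode suffers independent Gaussian phase noise, of standard deviation $\Delta$, just before the displacement. The task is to estimate the characteristic function to constant accuracy at a point $|\beta|^2\le\kappa n$ revealed after the channel uses, for signals with a fixed bound on the mean photon number per mode. We prove that exponentially many samples are needed for every $\Delta>0$, even with unlimited probe energy, a perfect quantum memory, and arbitrary processing between uses. We also find the optimal exponent to leading order as $\Delta\to0$. It is $2\Delta\kappa n$ for schemes that measure everything after each use, and the scheme of Oh et al. attains it. Over all schemes it is $\sqrt2\,\Delta\kappa n$, attained by a collective measurement. If $\beta$ is known beforehand, the exponent is at most $\sqrt2\,\Delta^3\kappa n$.

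---

Entanglement with a quantum memory can exponentially reduce the number of experiments needed to learn about a physical process. Oh et al. [1] established such a reduction for bosonic systems. They showed that entanglement-free schemes need exponentially many samples to learn the characteristic function of an $n$-mode random displacement channel. In contrast, two-mode squeezed vacuum (TMSV) probes with Bell measurements (BM) need only a constant number once the squeezing parameter is of order $\log n$. The advantage has since been observed on a photonic platform [2].

Squeezed probes are sensitive to phase noise, which mixes the antisqueezed quadrature into the measured one [3]. Oh et al. examined phase diffusion numerically for their scheme and found its effect mild at $n=50$. That leaves open what happens for large $n$, and whether a better scheme could remove the effect. One could try to track the phase with a bright carrier, use Fock-like probes, or encode the probes across many channel uses.

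Existing lower bounds do not answer this. Those for displacement signals derive hardness from a restriction on the sensor, such as the absence of an ancilla, Gaussianity, or limited squeezing or energy [1,4–7]. Polloreno and Smith [8] allow arbitrary coherent sensors, but impose a photon budget and fix the frequency in advance. Noise-induced limits on learning are known in finite dimensions [9,10]. Bosonic dephasing has finite quantum capacity at unbounded energy [11], which suggests a limit but gives no bound on sample complexity.

In this work we prove that independent phase diffusion makes the task exponentially hard for every scheme. To leading order in the noise, we also determine how far the scheme of Ref. [1] can be improved. Its exponent is optimal among schemes that measure after each use, and unrestricted schemes lower it by exactly a factor $\sqrt2$. The lower bounds hold for signals of any fixed nonzero brightness and probes of unlimited energy.

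Two ingredients go beyond the method of Ref. [1]. The first is a hybrid argument, in the spirit of Ref. [12], that handles a quantum memory without losing a square root. It uses a truncated form of the quantum $\chi^2$ divergence of Ref. [13]. The untruncated divergence was applied round by round in Ref. [10], and Ref. [14] uses a related separation of new from stored information. The second ingredient is an asymptotically sharp one-mode operator inequality that holds at all energies and tensorizes.

***Problem Setup.—*** An $n$-mode random displacement channel and its characteristic function are

$$
\Lambda(\rho)=\mathbb E_{\alpha\sim p}\,D(\alpha)\rho D(\alpha)^\dagger,\qquad
\lambda(\beta)=\mathbb E_{\alpha\sim p}\,h_\beta(\alpha),\qquad h_\beta(\alpha):=e^{\alpha^\dagger\beta-\beta^\dagger\alpha}.
$$

Let $\mathcal C_s$ be the set of such channels with $\mathbb E_p|\alpha|^2\le sn$. Phase diffusion of known strength $\Delta$ is the channel

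$$
\mathcal N_\Delta(\rho)=\mathbb E_\phi\,e^{-i\phi\cdot\hat n}\rho\,e^{i\phi\cdot\hat n},\qquad \phi_1,\dots,\phi_n\ \text{i.i.d.}\ N(0,\Delta^2).
$$

One sample is one use of the black box $\Lambda\circ\mathcal N_\Delta$, with fresh $\alpha$ and $\phi$. Everything else, including the ancilla, is noiseless. After its measurements, the scheme receives a query $\beta$ and outputs $\tilde\lambda(\beta)$. We require $\Pr[|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon]\ge2/3$ for each $\Lambda\in\mathcal C_s$ and each $|\beta|^2\le\kappa n$.

We consider two classes of schemes, neither with an energy constraint.

* A *copy-by-copy* scheme prepares any state of the probe and an ancilla, uses the channel once, and measures both jointly. Each round may depend on earlier outcomes.
* A *general* scheme applies arbitrary channels to the probe and an unlimited quantum memory between uses. This includes concatenation, inputs entangled across uses, error correction between uses, and collective measurements.

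Write $N_{\rm cc}\ge N_{\rm gen}$ for the least numbers of samples in the two classes.

***Schemes.—*** In the TMSV+BM scheme, half of each TMSV state passes through the channel, and the BM returns $\zeta=\alpha+\text{noise}$. Given $\phi$, the noise in mode $j$ is complex Gaussian with variance $\cosh2r-\sinh2r\cos\phi_j$. The mean of this variance is smallest at $e^{2r}\approx2/\Delta$, where it is at most $\Delta$.

A collective measurement can do better with the same kind of probe. For each $\beta$ we construct an operator with mean $F_\beta\lambda(\beta)$ and second moment $F_\beta$, so that estimating $\lambda(\beta)$ costs $F_\beta^{-1}$ samples rather than $F_\beta^{-2}$. Reference [8] uses this mechanism for a single quadrature. Threshold search [15] then lets us measure before $\beta$ is known. Section S2 proves the following.

**Theorem 1.** *Let $\Delta,\kappa,s>0$ and $0<\epsilon\le1$.*

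*(a) TMSV+BM with $\tanh2r=e^{-\Delta^2/2}$ gives $N_{\rm cc}\le\lceil3\epsilon^{-2}e^{2\Delta\kappa n}\rceil$.*

*(b) TMSV probes with $\tanh2r=e^{-\Delta^2}$ and a collective measurement give $N_{\rm gen}\le\mathrm{poly}(n,1/\epsilon)\,e^{\sqrt2\Delta\kappa n}$. The polynomial depends on $\Delta,\kappa,s$.*

***Lower bound.—*** Our main result shows that both exponents are optimal to leading order.

**Theorem 2.** *Fix $\kappa,s>0$. There are constants $C,\Delta_0>0$, depending only on $\kappa$ and $s$, such that the following hold for $0<\epsilon\le0.24$ and $n\ge C\log(1/\epsilon)$.*

*(a) For every $\Delta>0$,*

$$
N_{\rm gen}\ge\frac{e^{\mu n}}{1250\,\epsilon^2},\qquad \mu:=\frac{10^{-3}\,\kappa}{\Delta^{-1}+2+s+2/s+\kappa}.
$$

*(b) For $0<\Delta\le\Delta_0$,*

$$
N_{\rm gen}\ge\frac{e^{(\sqrt2-C\Delta^{1/12})\Delta\kappa n}}{1250\,\epsilon^2},\qquad
N_{\rm cc}\ge\frac{e^{(2-C\Delta^{1/12})\Delta\kappa n}}{1250\,\epsilon^2}.
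$$

*The bounds on $N_{\rm gen}$ hold even if the final measurement may depend on the query.*

For fixed $\kappa,s$ and $\epsilon\le0.24$, the two theorems give

$$
\lim_{\Delta\to0}\lim_{n\to\infty}\frac{\log N_{\rm cc}}{\Delta\kappa n}=2,\qquad
\lim_{\Delta\to0}\lim_{n\to\infty}\frac{\log N_{\rm gen}}{\Delta\kappa n}=\sqrt2,
$$

where the inner limits may be read as either $\liminf$ or $\limsup$. If $\Delta$ depends on $n$, the sample complexity is bounded exactly when $\Delta=O(1/n)$, and polynomial exactly when $\Delta=O(\log n/n)$.

*Proof Sketch.* We use the three-peak channels of Ref. [1], in which a Gaussian distribution carries a weak ripple at a hidden frequency $\gamma$. A successful scheme must detect the ripple.

Purify one noisy use. The environment then holds two records of the probe: a noisy phase-space position $z$, and a photon count $y$ with resolution about $1/\Delta$. Multiplication by $h_\gamma$ translates $z$ by $\gamma$ and leaves $y$ unchanged. The information gained about the ripple is bounded by the overlap of the environment state with its translate.

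For every probe, the count $y$ confines $z$, with high probability, to a disc or annulus of width $O(\Delta^{-1/2})$. A random translation therefore reduces the overlap by an amount of order $\kappa\Delta$ per mode. Bright probes do not help, because their annuli are thinner. Expressing the reduction as an operator inequality lets us multiply it over modes for arbitrary entangled inputs. Section S3 gives the full proof. ∎

***Effect of an early query.—*** The linear dependence on $\Delta$ comes from not knowing $\beta$. When $\beta$ is known, one can use the qubit-controlled displacement method of Refs. [5,16] with a suitably squeezed probe (Sec. S2 C).

**Theorem 3.** *If $\beta$ is given before the first use, then for any random displacement channel a copy-by-copy scheme with one ancilla qubit estimates $\lambda(\beta)$ to error $\epsilon$, with probability at least $2/3$, from $2\lceil6\epsilon^{-2}e^{\sqrt2\Delta^3|\beta|^2}\rceil$ samples.*

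For example, at $\Delta=n^{-1/3}$ and fixed $\kappa,s,\epsilon\le0.24$, an early query costs $O(1)$ samples and a late query costs $e^{\Theta(n^{2/3})}$.

***Discussion.—*** Fixed phase noise rules out polynomial sample complexity, although an exponential advantage remains. Theorem 1(a) uses no brightness promise, and it beats the noiseless entanglement-free bound of Ref. [1] whenever $2\Delta\kappa<\log(1+1.98\kappa)$. Our lower bounds persist under additional loss, ancilla noise, or measurement crosstalk, since a scheme can simulate these.

The proof also gives a metrological limit. From one use on one mode, a displacement drawn from a fixed isotropic Gaussian cannot be estimated with mean squared error below $(1-o(1))\Delta$ as $\Delta\to0$, at any energy (Sec. S3 D). TMSV+BM achieves at most $\Delta$.

Independence of the phases matters. If all modes share one phase, TMSV+BM has polynomial sample complexity (Sec. S2 A). We also do not cover control applied during the diffusion, or diffusion that acts only after the displacement.

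The constants $2$ and $\sqrt2$ are asymptotic. The $\Delta_0$ produced by our proof is far below laboratory values, where we offer the cruder bound of Theorem 2(a). The exact exponent at fixed $\Delta$, and a computationally efficient version of Theorem 1(b), remain open.

---

# Supplemental Material

## S1. Preliminary

Let $p_u(\alpha)=(\pi u)^{-n}e^{-|\alpha|^2/u}$, so that $\mathbb E_{p_u}h_\beta=e^{-u|\beta|^2}$. Since $D(\alpha)^\dagger D(\beta)D(\alpha)=h_\beta(\alpha)D(\beta)$, one noisy use acts in the Heisenberg picture as

$$
D(\beta)\mapsto\lambda(\beta)W_\beta,\qquad W_\beta:=\mathbb E_\phi D(e^{i\phi}\beta),\tag{S1}
$$

where $e^{i\phi}\beta$ is the entrywise product.

The TMSV state $\Psi_r$ has a thermal marginal $\tau$ and satisfies $\langle\Psi_r|A\otimes B^T|\Psi_r\rangle=\operatorname{Tr}[\sqrt\tau A\sqrt\tau B]$. Its characteristic function [1] gives

$$
\operatorname{Tr}\big[\sqrt\tau D(e^{i\phi}\beta)\sqrt\tau D(e^{i\phi'}\beta)^\dagger\big]
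=\exp\Big[-\sum_j|\beta_j|^2\big(\cosh2r-\sinh2r\cos(\phi_j-\phi'_j)\big)\Big].\tag{S2}
$$

All Hilbert spaces are separable. For positive trace-class $\sigma$ and bounded $B$, define

$$
Q_\sigma(B):=\operatorname{Tr}[\sqrt\sigma B^\dagger\sqrt\sigma B]=\|\sigma^{1/4}B\sigma^{1/4}\|_2^2.
$$

We use three properties.

**(Q1)** If $\sigma\le c\sigma'$, then $Q_\sigma\le cQ_{\sigma'}$. This follows from operator monotonicity of the square root.

**(Q2)** $Q_\sigma(B)$ is concave in $\sigma$, and $Q_\sigma(\mathcal E^\dagger B)\le Q_{\mathcal E(\sigma)}(B)$ for every channel $\mathcal E$. These are the Wigner–Yanase–Dyson–Lieb concavity theorem and its monotonicity form [17].

**(Q3)** For positive $\omega_{AE}$, we have $|\operatorname{Tr}\omega(B\otimes H)|^2\le Q_{\omega_A}(B)\,Q_{\omega_E}(H)$. For pure $\omega$ this is Cauchy–Schwarz in the Schmidt basis. In general, attach a purifying system to $A$ and then remove it using (Q2).

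We also use threshold search [15, Theorem 1.1]. Given operators $0\le A_1,\dots,A_m\le1$ and copies of a finite-dimensional state $\rho$ with $\max_i\operatorname{Tr}\rho A_i>3/4$, it finds $j$ with $\operatorname{Tr}\rho A_j>1/2$, with probability at least $3/4$. It needs $O(\log^2(2m))$ copies, independently of the dimension.

## S2. Derivation of the sample complexity of each scheme

### A. TMSV+BM scheme

The BM jointly measures the commuting unitaries $D(\beta)\otimes D(\beta^*)$, whose values are $h_\beta(\zeta)$. By (S1),

$$
\mathbb E\,h_\beta(\zeta)=\lambda(\beta)g_\beta,\qquad g_\beta=\operatorname{Tr}[\sqrt\tau W_\beta\sqrt\tau D(\beta)^\dagger].
$$

With $\tanh2r=e^{-\Delta^2/2}$, Eq. (S2) and Jensen's inequality give

$$
g_\beta\ge e^{-|\beta|^2(\cosh2r-e^{-\Delta^2/2}\sinh2r)}=e^{-|\beta|^2\sqrt{1-e^{-\Delta^2}}}\ge e^{-\Delta|\beta|^2}.
$$

The sample mean of $h_\beta(\zeta)/g_\beta$ is unbiased and has variance at most $1/(Ng_\beta^2)$. Chebyshev's inequality proves Theorem 1(a).

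If instead all modes share one phase, take $e^{2r}=\kappa n\ge1$. Then (S2) gives $g_\beta\ge e^{-1}\mathbb E\,e^{-(\kappa n\phi)^2/4}=e^{-1}(1+\Delta^2\kappa^2n^2/2)^{-1/2}$, so polynomially many samples suffice.

### B. TMSV with a collective measurement

Let $\tanh2r=e^{-\Delta^2}$ and $\nu=\sqrt{1-e^{-2\Delta^2}}\le\sqrt2\Delta$. With $\hat N$ the total photon number, define

$$
Z_\beta=\int_{-\pi}^{\pi}\frac{d\varphi}{2\pi}\,e^{i\varphi\hat N}W_\beta e^{-i\varphi\hat N},\qquad O_\beta=D(\beta)\otimes(Z_\beta^\dagger)^T.
$$

The operator $Z_\beta$ commutes with $\hat N$, and hence with $\tau$. Therefore

$$
F_\beta:=\operatorname{Tr}[\sqrt\tau W_\beta\sqrt\tau Z_\beta^\dagger]=\operatorname{Tr}\tau Z_\beta Z_\beta^\dagger=\operatorname{Tr}\tau Z_\beta^\dagger Z_\beta.
$$

In the output state, $\langle O_\beta\rangle=\lambda(\beta)F_\beta$ and $\langle O_\beta^\dagger O_\beta\rangle=\langle O_\beta O_\beta^\dagger\rangle=F_\beta$.

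Apply (S2) and Jensen's inequality in $\phi,\phi'$ at fixed $\varphi$. Since $\cosh2r-e^{-\Delta^2}\sinh2r\cos\varphi\le\nu+\varphi^2/(2\nu)$, we obtain

$$
F_\beta\ge e^{-\nu\kappa n}\int_{-\pi}^{\pi}\frac{d\varphi}{2\pi}e^{-\kappa n\varphi^2/(2\nu)}\ge\tfrac16\min\{1,\sqrt{\nu/(\kappa n)}\}\,e^{-\nu\kappa n}=:F.
$$

Measure the two Hermitian parts of $O_\beta/F_\beta$ on separate copies and take medians of means. This is a projective measurement on $O(\epsilon^{-2}F^{-1}\log(1/\eta))$ copies. Its result $\hat\lambda_\beta$ is within $\epsilon/8$ of $\lambda(\beta)$ except with probability $\eta$. It remains to remove the dependence on $\beta$.

*Finitely many candidates.* On $\mathcal C_s$, the function $\lambda$ is $2\sqrt{sn}$-Lipschitz. Choose an $\epsilon/(4\sqrt{sn})$-net $\mathcal B$ of the query ball, of size $M$ with $\log M=\mathrm{poly}(n,1/\epsilon)$.

Now replace $\alpha$ by $0$ if $|\alpha|^2>64sn/\epsilon$, and otherwise round it to a fixed $\epsilon/(64\sqrt{\kappa n})$-net. This changes $\lambda$ by at most $\epsilon/16$ on $\mathcal B$. By Hoeffding's inequality and a union bound, some list of $O(\epsilon^{-2}\log(2M))$ rounded points has an empirical characteristic function within a further $\epsilon/16$ on $\mathcal B$.

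Let $\mathcal F$ contain the empirical characteristic functions of all such lists. Then $\log|\mathcal F|=\mathrm{poly}(n,1/\epsilon)$, and every admissible $\lambda$ is within $\epsilon/8$ of a member of $\mathcal F$ on $\mathcal B$.

*Selecting a candidate.* Take $\eta=10^{-3}/M$, and call the copies needed for one estimate a block. On one block, let $P_{f,\beta}$ project onto the event $|\hat\lambda_\beta-f(\beta)|>\epsilon/4$. As in the quantum OR bound [18], threshold their sum:

$$
S_f=\sum_{\beta\in\mathcal B}P_{f,\beta},\qquad A_f=\mathbb 1[S_f\le0.01].
$$

If $f$ is within $\epsilon/8$ of $\lambda$ on $\mathcal B$, then $\langle A_f\rangle\ge1-100\langle S_f\rangle\ge0.9$.

If $|f(\beta)-\lambda(\beta)|>3\epsilon/8$ for some $\beta\in\mathcal B$, then $\langle1-P_{f,\beta}\rangle\le\eta$. Also $\|A_fP_{f,\beta}\|\le0.1$, so $\langle A_f\rangle\le(0.1+\sqrt\eta)^2<0.02$.

Threshold search on $O(\log^2(2|\mathcal F|))$ blocks therefore returns $f$ within $3\epsilon/8$ of $\lambda$ on $\mathcal B$, with probability at least $3/4$. The finite-dimensional theorem applies after a photon-number cutoff. The cutoff error can be made uniformly negligible because the outputs have uniformly bounded energy on $\mathcal C_s$.

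Answering a query with the value of $f$ at the nearest point of $\mathcal B$ gives error at most $7\epsilon/8$. This proves Theorem 1(b).

### C. Scheme with an early query

Put $c=e^{-\Delta^2/2}$ and $a=\sqrt2/\Delta$. Let $\xi=\bigotimes_j\xi_j$ be a product of squeezed vacua, oriented so that

$$
\langle\xi_j|D((x+iy)\beta_j)|\xi_j\rangle=e^{-|\beta_j|^2(ax^2+y^2/a)/2}.
$$

Prepare $\big(|0\rangle D(-c\beta/2)\xi+|1\rangle D(c\beta/2)\xi\big)/\sqrt2$, where the qubit is the ancilla. By (S1) and the identity $D(\alpha)D(\alpha')D(\alpha)=D(2\alpha+\alpha')$, the operator $2|1\rangle\langle0|\otimes D(\beta)$ has output mean $\lambda(\beta)g$, where

$$
g=\mathbb E_\phi\langle\xi|D((e^{i\phi}-c)\beta)|\xi\rangle\ge e^{-\Delta^3|\beta|^2/\sqrt2}.
$$

Here we used Jensen's inequality together with $\mathbb E(\cos\phi_j-c)^2=\frac12(1-e^{-\Delta^2})^2\le\Delta^4/2$ and $\mathbb E\sin^2\phi_j\le\Delta^2$.

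Both Hermitian parts of the operator have norm one. Measuring each $\lceil6\epsilon^{-2}g^{-2}\rceil$ times and applying Chebyshev's inequality proves Theorem 3.

## S3. Fundamental limits under phase diffusion

### A. Lower bound for general and copy-by-copy schemes

Set $b=4.1\epsilon<1$. Following Ref. [1], let $\Lambda_\gamma\in\mathcal C_s$ have density

$$
p_s(\alpha)\,[1+b\operatorname{Im}h_\gamma(\alpha)],
$$

and write $\mathcal M_\gamma=\Lambda_\gamma\circ\mathcal N_\Delta$, with the identity on any memory. Then

$$
|\lambda_{\pm\gamma}(\gamma)-\lambda_0(\gamma)|=\tfrac b2\big(1-e^{-4s|\gamma|^2}\big).
$$

Call $\gamma$ *valid* if $1/s\le|\gamma|^2\le\kappa n$. For valid $\gamma$ this difference exceeds $2\epsilon$. The event that a successful scheme answers the query $\gamma$ within $\epsilon$ of $\lambda_0(\gamma)$ then has probability at least $2/3$ under $\Lambda_0$, and at most $1/3$ under either $\Lambda_{\pm\gamma}$.

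Draw $\gamma\sim p_\kappa$. The median of a gamma distribution is below its mean [19], so $\Pr[|\gamma|^2\le\kappa n]\ge1/2$. Markov's inequality gives $\Pr[s|\gamma|^2<1]\le e(1+s\kappa)^{-n}$. Under the assumption on $n$, with $C$ large enough,

$$
\Pr[\gamma\text{ is valid}]\ge1/4.\tag{S3}
$$

For $u>0$, dilate phase diffusion followed by a $p_u$-distributed displacement, on each mode, by the isometry

$$
(V_u\psi)(\alpha,\phi)=\sqrt{p_u(\alpha)q(\phi)}\,D(\alpha)e^{-i\phi\hat n}\psi.
$$

Here $q$ is the $N(0,\Delta^2)$ density. The environment of one mode is $E=L^2(\mathbb C)\otimes L^2(\mathbb R)$, and $h_\gamma$ acts on $E^{\otimes n}$ by multiplication.

For an input $\sigma$ of probe and memory, let $\sigma_E$ be the resulting environment state. If the probe and memory are then measured with outcome $o$, let $\sigma_{E|o}$ be the conditional environment state.

We track the progress of a general scheme by

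$$
\Phi(\rho\|\sigma):=\sup_{B=B^\dagger,\ \|B\|\le1}\big\{2\operatorname{Tr}B(\rho-\sigma)-Q_\sigma(B)\big\}.
$$

Without the norm constraint, this would be the $\chi^2$ divergence of Ref. [13]. We have $\Phi\ge0$ and $\Phi(\sigma\|\sigma)=0$. By (Q2), applying one channel to both arguments cannot increase $\Phi$. Choosing $B=\frac23\operatorname{sgn}(\rho-\sigma)$ shows that $\|\rho-\sigma\|_1\ge2/3$ implies $\Phi\ge4/9$.

**Lemma 1.** *For all states $\rho,\sigma$ of probe and memory, with $\sigma_E$ defined using $u=s/2$,*

$$
\Phi(\mathcal M_\gamma\rho\|\mathcal M_0\sigma)\le\Phi(\rho\|\sigma)+4b^2Q_{\sigma_E}(h_\gamma)+4b\,e^{-s|\gamma|^2/2}.
$$

**Lemma 2.** *Fix $u,\kappa>0$ and let $\gamma\sim p_\kappa$. There are $C,\Delta_0>0$, depending only on $u,\kappa$, such that the following hold for every $n$, input and measurement.*

*(a) For every $\Delta>0$, with $\Sigma^2=2+u+1/u+1/\Delta$,*
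$$\mathbb E_\gamma Q_{\sigma_E}(h_\gamma)\le e^{-n\kappa/(3\kappa+840\Sigma^2)}.$$

*(b) For $\Delta\le\Delta_0$,*
$$\mathbb E_\gamma Q_{\sigma_E}(h_\gamma)\le e^{-(\sqrt2-C\Delta^{1/12})\Delta\kappa n}.$$

*(c) For $\Delta\le\Delta_0$,*
$$\mathbb E_o\mathbb E_\gamma|\operatorname{Tr}\sigma_{E|o}h_\gamma|^2\le e^{-(2-C\Delta^{1/12})\Delta\kappa n}.$$

*Proof of Theorem 2.* Run a general scheme on $\Lambda_\gamma$ and on $\Lambda_0$. For valid $\gamma$, the states just before the query differ by at least $2/3$ in trace norm. By (S3), their mean value of $\Phi$ is at least $1/9$.

The increment in Lemma 1 involves only the state in the $\Lambda_0$ run, which does not depend on $\gamma$. We may therefore sum over uses and average with Lemma 2:

$$
\tfrac19\le N\big[4b^2e^{-an}+4b(1+s\kappa/2)^{-n}\big].
$$

Here $a=\mu$ for part (a), and $a=(\sqrt2-C\Delta^{1/12})\Delta\kappa$ for part (b).

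In both cases $2a\le\log(1+s\kappa/2)$. For (a) this follows from $\mu\le10^{-3}\min\{1,s\kappa/2\}$, and for (b) it holds after decreasing $\Delta_0$. The assumption on $n$ ensures $(1+s\kappa/2)^{-n/2}\le b$. The second term is thus at most the first, and

$$
N\ge\frac{e^{an}}{72b^2}\ge\frac{e^{an}}{1250\epsilon^2}.
$$

For a copy-by-copy scheme we use the sign-averaging argument of Ref. [1]. Take $u=s$. Let $G_i=\operatorname{Tr}\sigma_{E|o_i}h_\gamma$ be the posterior mean of $h_\gamma(\alpha)$ in round $i$ under $\Lambda_0$, given the history. The likelihood ratio of the transcript under $\Lambda_{\pm\gamma}$ is $\prod_i(1\pm b\operatorname{Im}G_i)$. Its average over the two signs is at least

$$
\prod_i\sqrt{1-b^2(\operatorname{Im}G_i)^2}\ge1-b^2\sum_i|G_i|^2.
$$

Hence the total variation distance between the $\Lambda_0$ transcript and the sign-averaged transcript is at most $b^2\sum_i\mathbb E_0|G_i|^2$. For valid $\gamma$ it is at least $1/3$. Equation (S3) and Lemma 2(c), applied for each history, give

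$$
\tfrac1{12}\le Nb^2e^{-(2-C\Delta^{1/12})\Delta\kappa n},
$$

which implies the claim. ∎

### B. Proof of Lemma 1

The supremum defining $\Phi(\rho\|\sigma)$ is attained at some $A$. Indeed, the unit ball is weak-* compact. In an eigenbasis of $\sigma$, the form $Q_\sigma(B)=\sum_{i,j}\sqrt{\sigma_i\sigma_j}|B_{ij}|^2$ is a sum of nonnegative weak-* continuous functions, so it is lower semicontinuous.

Put $J=\rho-\sigma-\sqrt\sigma A\sqrt\sigma$. First-order optimality gives $\operatorname{Tr}J(B-A)\le0$ for every admissible $B$. Thus $\operatorname{Tr}JA=\|J\|_1$ and

$$
\Phi(\rho\|\sigma)=Q_\sigma(A)+2\|J\|_1.\tag{S4}
$$

The operator $\tilde\rho=\sqrt\sigma(1+A)\sqrt\sigma$ satisfies $0\le\tilde\rho\le2\sigma$, and

$$
\mathcal M_\gamma\rho-\mathcal M_0\sigma=\mathcal M_\gamma J+\mathcal M_0(\sqrt\sigma A\sqrt\sigma)+(\mathcal M_\gamma-\mathcal M_0)\tilde\rho.\tag{S5}
$$

Write the $p_s$-distributed displacement as $\alpha'+\alpha''$, with independent $p_{s/2}$-distributed parts. Let $\mathcal E$ be the channel dilated by $V=V_{s/2}^{\otimes n}$, which applies the phase noise and $\alpha''$. Put $\omega=\mathcal E(\sigma)$.

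Fix an admissible $B$, and define

$$
B_{\alpha'}=D(\alpha')^\dagger BD(\alpha'),\qquad\bar B=\mathbb EB_{\alpha'},\qquad v=\mathbb E\,Q_\omega(B_{\alpha'}-\bar B).
$$

Concavity of $Q$ gives

$$
Q_{\mathcal M_0\sigma}(B)\ge\mathbb E\,Q_\omega(B_{\alpha'})=Q_\omega(\bar B)+v.\tag{S6}
$$

We now pair $2B$ with each term of (S5).

*First term.* It contributes at most $2\|J\|_1$.

*Second term.* By Cauchy–Schwarz and (Q2), it contributes

$$
2\operatorname{Tr}[\mathcal E^\dagger(\bar B)\sqrt\sigma A\sqrt\sigma]\le Q_\sigma(A)+Q_\omega(\bar B).
$$

*Third term.* Since $h_\gamma(\alpha'+\alpha'')=h_\gamma(\alpha')h_\gamma(\alpha'')$, it contributes

$$
2b\operatorname{Im}\operatorname{Tr}\Big[V\tilde\rho V^\dagger\,\big(B'+e^{-s|\gamma|^2/2}\bar B\big)\otimes h_\gamma\Big],\qquad B':=\mathbb E\big[h_\gamma(\alpha')(B_{\alpha'}-\bar B)\big].
$$

Convexity of $Q_\omega(\cdot)$ gives $Q_\omega(B')\le v$. The marginals of $V\tilde\rho V^\dagger$ are at most $2\omega$ and $2\sigma_E$. By (Q1), (Q3) and $\operatorname{Tr}\tilde\rho\le2$, the contribution is at most

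$$
4b\sqrt{v\,Q_{\sigma_E}(h_\gamma)}+4b\,e^{-s|\gamma|^2/2}\le v+4b^2Q_{\sigma_E}(h_\gamma)+4b\,e^{-s|\gamma|^2/2}.
$$

Add the three bounds, subtract (S6), and use (S4). Taking the supremum over $B$ proves the lemma. ∎

### C. A one-mode operator inequality

In this subsection $n=1$ and $V=V_u$.

*The environment's two records.* Fourier transform the variable $\alpha$ by

$$
\hat F(z)=\pi^{-1}\int\overline{h_z(\alpha)}F(\alpha)\,d^2\alpha.
$$

Then $h_\gamma$ translates $z$ by $\gamma$. Also Fourier transform $\phi$ to $y$, so that $\sqrt{q(\phi)}e^{-ix\phi}$ becomes the real function

$$
w_x(y)=(2\Delta^2/\pi)^{1/4}e^{-\Delta^2(y-x)^2},\qquad\langle w_x,w_{x'}\rangle=e^{-\Delta^2(x-x')^2/2}.
$$

Rotating the input of $V$ rotates the output mode and $z$. Consequently, if an operator $A$ on $E$ commutes with rotations of $z$, then $V^\dagger AV$ is diagonal in the Fock basis. To bound it, it suffices to consider inputs $|m\rangle$.

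For such an input, the $y$ register factors out in the state $w_m$. So $y$ has mean $m$ and variance $1/(4\Delta^2)$. The law of $z$ is determined by

$$
\mathbb E\,h_z(\eta)=\int\!\sqrt{p_u(\alpha)p_u(\alpha+\eta)}\,\langle m|D(\alpha)^\dagger D(\alpha+\eta)|m\rangle\,d^2\alpha=\langle m|D(\eta)|m\rangle\,e^{-(u+1/u)|\eta|^2/4}.
$$

Thus $z$ is distributed as a heterodyne outcome $z_0$ plus independent complex Gaussian noise of variance $(u+1/u)/4-1/2\ge0$.

The variable $|z_0|^2$ has the $\mathrm{Gamma}(m+1)$ law. For $m\ge1$, Jensen's inequality gives $\mathbb E|z_0|\ge(\mathbb E|z_0|^{-2})^{-1/2}=\sqrt m$. Hence $\mathbb E(|z_0|-\sqrt m)^2\le1$ for all $m\ge0$, and

$$
\mathbb E(|z|-\sqrt m)^2\le1+\tfrac12(u+1/u).\tag{S7}
$$

Define the radial gap $\chi=|z|-\sqrt{y_+}$, where $y_+=\max\{y,0\}$. Since $(\sqrt{y_+}-\sqrt m)^2\le|y-m|$, whose mean is at most $1/(2\Delta)$, we obtain

$$
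V^\dagger\chi^2V\le\Sigma^2.\tag{S8}
$$

*Random translations.* For $k\in\{1,2\}$ and $t>0$, define on $E^{\otimes k}$

$$
K_t:=\mathbb E_{\gamma\sim p_t}h_\gamma^{\otimes k}=e^{-t|\alpha_1+\dots+\alpha_k|^2}.
$$

It averages over simultaneous translations $\mathbf z\mapsto\mathbf z+\gamma$ of $\mathbf z=(z_1,\dots,z_k)$. We have $0\le K_t\le1$. Concavity of $t\mapsto1-e^{-tx}$ gives

$$
1-K_\kappa\ge\frac\kappa t(1-K_t)\qquad(t\ge\kappa).\tag{S9}
$$

The part of any circle inside a disc of radius $r$ has length at most $2\pi r$. Therefore the arc-length integral of the radial density $p_t$ over any circle is at most $\int_0^\infty2\pi r\,(-p_t'(r))\,dr=\sqrt{\pi/t}$. In other words, $|z+\gamma|$ has density at most $\sqrt{\pi/t}$ for every $z$.

Let $f\ge0$ be integrable on $\mathbb R$, and let $X\in E^{\otimes k}$ vanish wherever $f(\chi_i)=0$, for some fixed $i$. Mark translation by $\gamma$ with a prime. Apply

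$$
2|X||X'|\le|X|^2\frac{f(\chi_i')}{f(\chi_i)}+|X'|^2\frac{f(\chi_i)}{f(\chi_i')}.
$$

The two terms have equal integrals, by the substitution $(\mathbf z,\gamma)\mapsto(\mathbf z+\gamma,-\gamma)$. This Schur test gives

$$
\langle X,K_tX\rangle\le\sqrt{\pi/t}\;\|f\|_1\int\frac{|X|^2}{f(\chi_i)}.\tag{S10}
$$

**Lemma 3.** *Fix $u,\kappa>0$. Put $\delta=\Delta^{1/12}$ and $x_k=(\sqrt k-26\delta)\kappa\Delta$. For sufficiently small $\Delta$ there is a bounded operator $Y\ge1$ on $E$ such that*

$$
K_\kappa\le e^{-x_k}Y^{\otimes k}\quad(k=1,2),\qquad V^\dagger Y^2V\le1+C\kappa\Delta\delta,
$$

*where $C$ depends only on $u$. The operator $Y$ is real in the $(z,y)$ representation and commutes with all functions of $z$.*

*Proof.* Set $R=\Delta^{-7/8}$, $\ell=\Delta^{-1/4}$ and $t=\delta/\Delta$. Define a projector $\Pi=\Pi_{\rm in}+\Pi_{\rm out}$ as follows.

* $\Pi_{\rm in}$ vanishes for $|z|>R$. At each $|z|\le R$ it projects the $y$ register onto $w_{|z|^2}$.
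* $\Pi_{\rm out}$ is the indicator of $\{|z|>R,\ |\chi|\le\ell\}$.

*Step 1: every probe puts the environment almost entirely in $\Pi$.* Take input $|m\rangle$ and put $\varrho=\big||z|-\sqrt m\big|$. We bound the probability of $\Pi^\perp=1-\Pi$, conditioned on $z$, in three cases.

* If $\varrho>\ell/2$, it is at most $1\le4\varrho^2/\ell^2$.
* If $\varrho\le\ell/2$ and $|z|\le R$, it is $1-e^{-\Delta^2(|z|^2-m)^2}\le9\Delta^2R^2\varrho^2$.
* If $\varrho\le\ell/2$ and $|z|>R$, then $\sqrt m\ge R/2$. Failure requires $|\sqrt{y_+}-\sqrt m|>\ell/2$, and hence $|y-m|>R\ell/4$. By Chebyshev's inequality this has probability at most $4/(\Delta R\ell)^2$.

Now $\ell^{-2}=\delta^6$ and $\Delta^2R^2=(\Delta R\ell)^{-2}=\delta^3$. Using (S7), we get

$$
V^\dagger\Pi^\perp V\le C'\delta^3,\tag{S11}
$$

with $C'$ depending only on $u$.

*Step 2: the outer part.* Taking $f=\mathbb 1_{[-\ell,\ell]}$ in (S10) gives, for each tensor factor $i$,

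$$
\|\Pi_{\rm out}^{(i)}K_t\Pi_{\rm out}^{(i)}\|\le4\ell/\sqrt t=4\delta^{5/2}.
$$

*Step 3: the inner part.* A unit vector in the range of $\Pi_{\rm in}^{\otimes k}$ has the form $X=\psi(\mathbf z)\bigotimes_iw_{|z_i|^2}$. Therefore

$$
\langle X,K_tX\rangle\le\mathbb E_\gamma\int|\psi(\mathbf z)||\psi(\mathbf z+\gamma)|\,e^{-\frac{\Delta^2}2\sum_i(|z_i+\gamma|^2-|z_i|^2)^2}\,d\mathbf z.
$$

Let $c$ be the mean of the $z_i$. Put $\theta=\sqrt k\Delta$ and $\xi=\theta(|c+\gamma|^2-|c|^2)$. The difference $|z+\gamma|^2-|z|^2$ is affine in $z$, so convexity bounds the exponential by $e^{-\xi^2/2}$.

Use $2|\psi||\psi'|\le e^{-\xi}|\psi|^2+e^{\xi}|\psi'|^2$ and the same substitution as before, which reverses the sign of $\xi$. This gives

$$
\langle X,K_tX\rangle\le\sup_c\mathbb E_\gamma\,e^{-\xi-\xi^2/2}.
$$

Write $\xi=S+T$, where $T=\theta|\gamma|^2$ and $S$ is odd in $\gamma$. Averaging the integrand over $\pm\gamma$ turns it into

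$$
U=e^{-T-T^2/2-S^2/2}\cosh((1+T)S).
$$

Recall that $\log\cosh x=\max_{|v|\le1}[vx-I(v)]$, where

$$
I(v)=\sum_{j\ge1}\frac{v^{2j}}{2j(2j-1)}\ge\frac{v^2}2+\frac{v^4}{12}.
$$

Maximizing over $S$ first yields

$$
\log\cosh((1+T)S)-\frac{S^2}2\le\max_{|v|\le1}\Big[v^2\Big(T+\frac{T^2}2\Big)-\frac{v^4}{12}\Big]\le\frac{T^2}2+3T^2.
$$

Thus $U\le e^{-T+3T^2}$. Also $U\le e^{1/2}$, because $-\xi-\xi^2/2\le1/2$. These bounds imply

$$
U\le1-T+4T^2.
$$

For $T\le2/3$, this follows from $|3T^2-T|\le T$ and $e^x\le1+x+x^2$ on $[-1,1]$. For $T>2/3$, the right side exceeds $e^{1/2}$.

Since $\mathbb E|\gamma|^2=t$ and $\mathbb E|\gamma|^4=2t^2$, we conclude that

$$
\|\Pi_{\rm in}^{\otimes k}K_t\Pi_{\rm in}^{\otimes k}\|\le1-\sqrt k\,\delta+16\delta^2.
$$

*Step 4: combining the parts.* Let $P=\Pi^{\otimes k}$, so that $P\le\Pi_{\rm in}^{\otimes k}+\sum_i\Pi_{\rm out}^{(i)}$. For any projector $P'$ we have $\|P'K_tP'\|=\|K_t^{1/2}P'K_t^{1/2}\|$. Steps 2 and 3 therefore give

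$$
\|PK_tP\|\le1-a,\qquad a=\sqrt k\,\delta-24\delta^2,
$$

and $a>0$ for small $\Delta$.

Put $H=1-K_t$. For every $X$, we have $\sqrt a\,\|PX\|\le\|H^{1/2}X\|+\|P^\perp X\|$. Squaring gives

$$
aP\le(1+\delta)H+(1+1/\delta)P^\perp,
$$

and so $H\ge\sqrt k\,\delta-26\delta^2-(2/\delta)P^\perp$. For small $\Delta$ we have $t\ge\kappa$. Then (S9) and $P^\perp\le\sum_i\Pi_i^\perp$ give

$$
K_\kappa\le1-x_k+\frac{2\kappa\Delta}{\delta^2}\sum_{i=1}^k\Pi_i^\perp.
$$

Take $Y=1+4\kappa\Delta\delta^{-2}\Pi^\perp$. Once $e^{-x_k}\ge1/2$, the right side is at most $e^{-x_k}Y^{\otimes k}$. Once $4\kappa\Delta\delta^{-2}\le1$, we have $Y^2\le1+12\kappa\Delta\delta^{-2}\Pi^\perp$, and (S11) gives the bound on $V^\dagger Y^2V$. The remaining properties of $Y$ follow from the definition of $\Pi$. ∎

### D. Proof of Lemma 2

Regard the integral kernel of $\sqrt{\sigma_E}$ in the $(z,y)$ representation as a unit vector $X\in(E\otimes E)^{\otimes n}$. Conjugation by $h_\gamma$ translates both arguments of the kernel. Hence, with $k=2$,

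$$
\mathbb E_\gamma Q_{\sigma_E}(h_\gamma)=\langle X,K_\kappa^{\otimes n}X\rangle.\tag{S12}
$$

Below we use the fact that inequalities between positive operators are preserved by tensor powers.

*Part (a).* Take $t=\kappa+280\Sigma^2$ and $f(\chi)=(1+\chi^2/\Sigma^2)^{-1}$. Equations (S9) and (S10) give the quadratic-form inequality

$$
K_\kappa\le Y'\otimes1,\qquad Y':=1-\frac\kappa t+\frac\kappa t\,\frac{\pi^{3/2}\Sigma}{\sqrt t}\Big(1+\frac{\chi^2}{\Sigma^2}\Big).
$$

Since $2\pi^{3/2}/\sqrt{280}<2/3$, Eq. (S8) gives $V^\dagger Y'V\le1-\kappa/(3t)$. Thus (S12) is at most $\operatorname{Tr}\sigma_EY'^{\otimes n}\le e^{-n\kappa/(3t)}$.

*Part (b).* Put $Y_n=Y^{\otimes n}$. Lemma 3, the reality of $Y$, and Cauchy–Schwarz bound (S12) by

$$
e^{-nx_2}\operatorname{Tr}[\sqrt{\sigma_E}\,Y_n\sqrt{\sigma_E}\,Y_n]\le e^{-nx_2}\operatorname{Tr}\sigma_EY_n^2\le e^{-nx_2}(1+C\kappa\Delta\delta)^n.
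$$

*Part (c).* For a positive operator $\omega$ on the environment, let $P_\omega$ be the measure it induces on $\alpha$. Define the positive semidefinite form

$$
(P,P')=\iint e^{-\kappa|\alpha-\alpha'|^2}\,dP(\alpha)\,dP'(\alpha').
$$

Then $\mathbb E_\gamma|\operatorname{Tr}\omega h_\gamma|^2=(P_\omega,P_\omega)$.

First take one mode and $\operatorname{Tr}\omega=1$. Let

$$
m=\max_{a\in\mathbb C}\int e^{-\kappa|\alpha-a|^2}dP_\omega.
$$

Translations of $\alpha$ are functions of $z$, so they commute with $Y$. Lemma 3 with $k=1$ therefore gives the operator inequality

$$
e^{-\kappa|\alpha-a|^2}\le e^{-x_1}Y\qquad\text{for every }a.\tag{S13}
$$

In particular, $m\le m_0:=e^{-x_1}\operatorname{Tr}\omega Y$.

Translate coordinates so that the maximum occurs at $a=0$. With the real inner product on $\mathbb C$, expand

$$
e^{-\kappa|\alpha-\alpha'|^2}=e^{-\kappa|\alpha|^2-\kappa|\alpha'|^2}\sum_{j\ge0}\frac{(2\kappa\,\alpha\cdot\alpha')^j}{j!}.
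$$

The term $j=0$ contributes $m^2$ to $(P_\omega,P_\omega)$. The term $j=1$ contributes zero, by stationarity at the maximum. The other terms form a positive semidefinite kernel whose diagonal, with $x=\kappa|\alpha|^2$, is

$$
1-(1+2x)e^{-2x}\le2(1-e^{-x})^2.
$$

The inequality holds because $e^{2x}-4e^x+3+2x$ has nonnegative Taylor coefficients. By Cauchy–Schwarz, these terms contribute at most $2(1-m)^2$. Together with the immediate bound $(P_\omega,P_\omega)\le m$, this gives

$$
(P_\omega,P_\omega)\le\min\{m,\ m^2+2(1-m)^2\}.
$$

The right side increases on $[0,1]$, and $m_0\ge1-x_1$. So $(P_\omega,P_\omega)\le m_0^2+2x_1^2$, which is also trivially true if $m_0>1$.

Put $\Gamma=e^{-2x_1}+2x_1^2$. Using $Y\ge1$, homogeneity and Cauchy–Schwarz, we obtain for all positive one-mode $\omega,\omega'$

$$
(P_\omega,P_{\omega'})\le\Gamma\,\operatorname{Tr}(\omega Y)\operatorname{Tr}(\omega'Y).\tag{S14}
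$$

For $n$ modes, condition $\omega$ and $\omega'$ on their displacement variables in modes $2,\dots,n$, and apply (S14) to mode 1. The kernel in the other modes is nonnegative, so integration preserves the inequality. What remains is $\Gamma$ times the $(n-1)$-mode form evaluated at the positive operators $\operatorname{Tr}_1[\omega(Y\otimes1)]$ and $\operatorname{Tr}_1[\omega'(Y\otimes1)]$. By induction,

$$
(P_\omega,P_\omega)\le\Gamma^n(\operatorname{Tr}\omega Y_n)^2\le\Gamma^n\operatorname{Tr}\omega Y_n^2
$$

for every $n$-mode state $\omega$.

Apply this to $\omega=\sigma_{E|o}$ and average over $o$. The result is at most $\Gamma^n(1+C\kappa\Delta\delta)^n$, which proves (c) after enlarging $C$. ∎

Finally, take one mode, $\alpha\sim p_u$ and $\kappa=1$. Apply (S13) with $a$ equal to any estimate $\hat\alpha(o)$. This gives

$$
1-\mathbb E|\hat\alpha-\alpha|^2\le\mathbb E\,e^{-|\hat\alpha-\alpha|^2}\le e^{-x_1}\operatorname{Tr}\sigma_EY\le1-\big(1-O(\Delta^{1/12})\big)\Delta,
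$$

which is the single-shot limit stated in the Discussion.

## References

[1] C. Oh et al., Entanglement-enabled advantage for learning a bosonic random displacement channel, Phys. Rev. Lett. **133**, 230604 (2024), arXiv:2402.18809.

[2] Z.-H. Liu et al., Quantum learning advantage on a scalable photonic platform, Science **389**, 1332 (2025).

[3] T. Aoki, G. Takahashi, and A. Furusawa, Opt. Express **14**, 6930 (2006).

[4] J. Cotler, D. L. Danielson, and I. Kannan, Quantum advantage for sensing properties of classical fields, arXiv:2602.17591.

[5] I. Kannan et al., Exponential quantum advantage for learning signals with a single qubit, arXiv:2608.13521.

[6] A. A. Baiju et al., Quantum advantage in learning single mode bosonic channels, arXiv:2609.30374.

[7] F. A. Mele, N. Meister, H. Zhao, S. Chen, and H.-Y. Huang, Exponential separation in sensing continuous signals via squeezing, arXiv:2609.38678.

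[8] A. Polloreno and G. Smith, The quantum limit for learning a Fourier component of random displacements, arXiv:2612.29297.

[9] J. Cotler, W. Gong, and I. Kannan, Noisy quantum learning theory, Nat. Commun. (2026).

[10] M. Chen et al., Quantum learning survives any memory loss short of total, arXiv:2611.34474.

[11] L. Lami and M. M. Wilde, Nat. Photonics **17**, 525 (2023).

[12] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[13] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, and F. Verstraete, J. Math. Phys. **51**, 122201 (2010).

[14] Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792.

[15] C. Bădescu and R. O'Donnell, Improved quantum data analysis, STOC 2021, arXiv:2011.10908.

[16] T. Tufarelli, M. S. Kim, and S. Bose, Phys. Rev. A **83**, 062120 (2011).

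[17] E. H. Lieb, Adv. Math. **11**, 267 (1973); A. Uhlmann, Commun. Math. Phys. **54**, 21 (1977).

[18] A. W. Harrow, C. Y.-Y. Lin, and A. Montanaro, Sequential measurements, disturbance and property testing, SODA 2017.

[19] J. Chen and H. Rubin, Statist. Probab. Lett. **4**, 281 (1986).
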